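# A short proof of stationarity and the lifted norm comparison for two-block sandwich algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pal, Khare and Hobert (2015) introduced two sandwich versions of the two-block Data Augmentation (DA) algorithm. Their setting has a locally compact group acting on the latent variable, a relatively invariant reference measure, and finite, positive normalizing constants. They showed that both sandwich chains have the target as a stationary density, and that their lifted versions have operator norm no larger than that of the lifted DA chain.

We give a short, self-contained proof of these results under the same assumptions. The group move multiplies the density by a function that is constant on orbits. Since the move never leaves an orbit, that function equals one almost surely. The modular function and the inversion formula for Haar measure are not needed. We also show that the second sandwich chain coincides with the DA chain, and that for the first, the norm comparison can fail without lifting.

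*Keywords and phrases:* Data Augmentation, sandwich algorithm, two-block DA, group action, Haar measure, operator norm

## 1 Introduction

Let $f_X$ be a density from which direct sampling is impractical. The DA algorithm (Tanner and Wong (1987)) introduces a latent variable $Y$ and alternates draws from $f_{Y|X}$ and $f_{X|Y}$. When the latter draw is also impractical, one can often write $X=(U,V)$ and update the two blocks in turn. From $x=(u,v)$, the resulting *two-block DA* chain moves as follows.

- Draw $y$ from $f_{Y|X}(\cdot\mid x)$.
- Draw $u'$ from $f_{U|V,Y}(\cdot\mid v,y)$.
- Draw $v'$ from $f_{V|U,Y}(\cdot\mid u',y)$.

A sandwich algorithm inserts a move $y\mapsto gy$ after the first draw, where $g$ is a random element of a group. For single-block DA, the Haar version of this move is due to Liu and Wu (1999). Its validity for general locally compact groups was established by Liu and Sabatti (2000) and Hobert and Marchev (2008). Khare and Hobert (2011, Lemma 2) identify the move with the projection onto invariant functions. On a finite space it simply resamples within an orbit; see Choi, Lim and Wang (2025).

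Pal, Khare and Hobert (2015), henceforth PKH, observed that the single-block move can be invalid when there are two blocks, and proposed two replacements. Their main results are stationarity (their Lemma 1), the relation between each chain and its lift (Lemmas 2 and 3), and a norm comparison of the lifts (Lemma 4). Roy, Khare and Hobert (2024, Section 5) survey the two-block setting.

The shortest earlier route to stationarity that we know applies the validity of the Haar move to the pair $(V,Y)$. That leaves all the difficulty in the validity theorem. Its usual proof introduces the modular function, derives a transformation law for the normalizing constant, and applies the inversion formula for Haar measure. PKH set up the same machinery for their proof, which is in a supplement that we have not consulted.

*Our simplification is that the integral evaluated by this machinery does not have to be evaluated.* It suffices to see that it is constant on orbits, and this is immediate from left invariance. The statement of Lemma 1 below belongs to the authors cited above; we have not found this proof of it in the literature.

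The other ingredients are familiar. Identifying an invariant function by its integrals over invariant sets is routine in ergodic theory. Integrating out $U$ just before it is redrawn is partial collapsing (van Dyk and Park (2008)). The treatment of lifts is an intertwining argument in the manner of Rogers and Pitman (1981). Norm comparisons through conditional expectation go back to Liu, Wong and Kong (1994).

Section 2 proves stationarity (Theorem 1). Section 3 treats the lifts (Lemma 2) and the norm comparison (Theorem 2). Together these cover Lemmas 1–4 of PKH, without using any result from the papers above. Section 4, which is not needed for those proofs, considers the unlifted chains. It also exhibits a gap in the original argument for the norm comparison, which our proof avoids.

## 2 Validity of the extra step

We work in the setting of PKH. The spaces $\mathcal U,\mathcal V,\mathcal Y$ are locally compact separable metric spaces with $\sigma$-finite Borel measures $\mu_{\mathcal U},\mu_{\mathcal V},\mu_{\mathcal Y}$. Put $\mathcal X=\mathcal U\times\mathcal V$ and $\mu_{\mathcal X}=\mu_{\mathcal U}\times\mu_{\mathcal V}$, and let $f=f_{U,V,Y}$ be the joint density. As is implicit in any pointwise statement about densities, we use finite versions for which marginalization and the product rule hold everywhere.

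A locally compact separable metric group $G$ acts continuously on the left of $\mathcal Y$. It has a multiplier $\chi:G\to(0,\infty)$ and a left Haar measure $\nu$, which is $\sigma$-finite. The two properties we need are

$$\chi(g)\int_{\mathcal Y}h(gy)\,\mu_{\mathcal Y}(dy)=\int_{\mathcal Y}h(y)\,\mu_{\mathcal Y}(dy)\qquad(g\in G),\tag{1}$$

$$\int_G h(ag)\,\nu(dg)=\int_G h(g)\,\nu(dg)\qquad(a\in G).\tag{2}$$

By monotone convergence, they extend from integrable $h$ to all nonnegative measurable $h$.

For $x=(u,v)$, the two recipes draw $g$ from the $\nu$-densities

$$f^1_{x,y}(g)=\frac{f_{V,Y}(v,gy)\chi(g)}{C_1(x,y)},\qquad f^2_{x,y}(g)=\frac{f(u,v,gy)\chi(g)}{C_2(x,y)}.$$

The normalizing constants are assumed finite and positive, so that these are probability densities. For $x'=(u',v')$, write

$$d(x'\mid v,y)=f_{U|V,Y}(u'\mid v,y)\,f_{V|U,Y}(v'\mid u',y).$$

The DA and sandwich transition densities are then

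$$q(x'\mid x)=\int_{\mathcal Y} f_{Y|X}(y\mid x)\,d(x'\mid v,y)\,\mu_{\mathcal Y}(dy),$$

$$q_j(x'\mid x)=\int_{\mathcal Y}\int_G f_{Y|X}(y\mid x)\,f^j_{x,y}(g)\,d(x'\mid v,gy)\,\nu(dg)\,\mu_{\mathcal Y}(dy),\qquad j=1,2.$$

All the group theory in this paper is in the following lemma.

**Lemma 1.** *Let $G$ act measurably on a $\sigma$-finite measure space $(\mathcal Z,\lambda)$, and suppose that (1) holds with $\lambda$ in place of $\mu_{\mathcal Y}$. Let $Z$ have $\lambda$-density $p$, and put*

$$c(z)=\int_G p(gz)\chi(g)\,\nu(dg).$$

*Assume that $0<c(Z)<\infty$ almost surely. Given $Z$, draw $\Gamma$ from the $\nu$-density $g\mapsto p(gZ)\chi(g)/c(Z)$. Then $\Gamma Z$ has density $p$.*

*Proof.* Let $w=p/c$ where $0<c<\infty$, and $w=0$ elsewhere. Define

$$m(z)=\int_G w(g^{-1}z)\,\nu(dg)\in[0,\infty].$$

For measurable $B$, Tonelli's theorem and (1) give

$$\begin{aligned}
P(\Gamma Z\in B)&=\int_G\chi(g)\int_{\mathcal Z}w(z)\,1_B(gz)\,p(gz)\,\lambda(dz)\,\nu(dg)\\
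&=\int_G\int_B w(g^{-1}z)\,p(z)\,\lambda(dz)\,\nu(dg)=\int_B mp\,d\lambda .
\end{aligned}\tag{3}$$

Since $g^{-1}az=(a^{-1}g)^{-1}z$, property (2) gives $m(az)=m(z)$ for all $a$ and $z$. In particular, $m(\Gamma Z)=m(Z)$. So if $B$ is either $\{m>1\}$ or $\{m<1\}$, then

$$\int_B mp\,d\lambda=P(\Gamma Z\in B)=P(Z\in B)=\int_B p\,d\lambda .$$

Both sides are finite, and $m-1$ has a strict sign on $B$. Hence $P(Z\in B)=0$. Thus $m(Z)=1$ almost surely, and (3) gives the result. ∎

**Theorem 1** (PKH, Lemma 1). *Under the assumptions of this section, for $j=1,2$ and every $x'\in\mathcal X$,*

$$\int_{\mathcal X}f_X(x)\,q_j(x'\mid x)\,\mu_{\mathcal X}(dx)=f_X(x').$$

*Proof.* Let $(X,Y)\sim f$ and, given $(X,Y)$, let $\Gamma\sim f^j_{X,Y}$. Apply Lemma 1 with $Z=(V,Y)$ if $j=1$, and with $Z=(U,V,Y)$ if $j=2$. Here $G$ acts on the last coordinate only, and (1) passes to the product measure by Tonelli's theorem. In both cases,

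$$(V,\Gamma Y)\ \overset{d}{=}\ (V,Y).\tag{4}$$

The integral in the theorem is $E\,d(x'\mid V,\Gamma Y)$. By (4), it equals

$$\begin{aligned}
E\,d(x'\mid V,Y)&=\int_{\mathcal Y}\int_{\mathcal V}f(u',v,y)\,f_{V|U,Y}(v'\mid u',y)\,\mu_{\mathcal V}(dv)\,\mu_{\mathcal Y}(dy)\\
&=\int_{\mathcal Y}f(u',v',y)\,\mu_{\mathcal Y}(dy)=f_X(x').\qquad∎
\end{aligned}\tag{5}$$

Equation (5) also shows that $f_X$ is stationary for $q$.

**Remark 1.** To continue from (3) by the usual method, one constructs the modular function $\Delta$ from the uniqueness of Haar measure. One then proves

$$\chi(g)c(gz)=\Delta(g^{-1})c(z)\qquad\text{and}\qquad\int_G h(g^{-1})\,\nu(dg)=\int_G h(g)\Delta(g^{-1})\,\nu(dg),$$

and combines these identities to compute $m$. The proof above replaces all of this by the observation $m(\Gamma Z)=m(Z)$. It does not use right translations, the multiplicativity of $\chi$, or any topology beyond the measurability of the operations.

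## 3 Comparison of the lifted chains

### 3.1 The lifts and their marginal chains

Let $L$ be the Markov kernel that sends $x$ to $(x,Y)$, with $Y\sim f_{Y|X}(\cdot\mid x)$. Let $S$ be the kernel that sends $(u,v,y)$ to a draw from $d(\cdot\mid v,y)$. Let $S_j$ first draw $g\sim f^j_{x,y}$ and then draw from $d(\cdot\mid v,gy)$. In a product of kernels, the leftmost step is performed first. The chains of Section 2 and the lifts defined by PKH have kernels

$$Q=LS,\qquad Q_j=LS_j,\qquad \bar Q=SL,\qquad \bar Q_j=S_jL .$$

We have shown that $Q$ and $Q_j$ preserve $f_X$. Since $f=f_XL$, we get $f\bar Q_j=f_XQ_jL=f$, and likewise $f\bar Q=f$. The lifts therefore act as contractions on $L^2(f)$ and on its mean-zero subspace $L^2_0(f)$.

**Lemma 2** (PKH, Lemmas 2 and 3). *Let $(K,\bar K)$ be $(Q,\bar Q)$ or $(Q_j,\bar Q_j)$. Set $X_0=x$, draw $Y_0\sim f_{Y|X}(\cdot\mid x)$, and generate $(X_i,Y_i)_{i\ge1}$ by successive steps of $\bar K$. Let $n\geq1$.*

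*(a) The sequences $(X_i,Y_i)$ and $(X_i)$ are Markov chains, with kernels $\bar K$ and $K$ respectively.*

*(b) $L\bar K^n=K^nL$. In particular, for $h\in L^2_0(f)$,*

$$E\big[(\bar K^nh)(x,Y_0)\big]=(K^n\tilde h)(x),\qquad\text{where }\ \tilde h(x)=\int_{\mathcal Y} h(x,y)f_{Y|X}(y\mid x)\,\mu_{\mathcal Y}(dy),$$

*wherever the integrals converge absolutely, and so for $f_X$-almost every $x$. If $h$ depends only on $x$, then $\tilde h=h$.*

*(c) For every $x$, $\ \|K^n(x,\cdot)-f_X\|_{TV}=\|(L\bar K^n)(x,\cdot)-f\|_{TV}$.*

*Proof.* Write $K=LT$ and $\bar K=TL$, where $T$ is $S$ or $S_j$.

(a) The first claim holds by construction. Given $X_0,\dots,X_i$, the variable $Y_i$ has density $f_{Y|X}(\cdot\mid X_i)$, because it was just drawn by $L$. The next step is $T$, so the conditional law of $X_{i+1}$ is $(LT)(X_i,\cdot)$.

(b) We have $L(TL)^n=(LT)^nL$ and $Lh=\tilde h$. Absolute convergence for almost every $x$ follows from $f_XK^nL=f$.

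(c) By (b), the two laws on the right are the images under $L$ of the two laws on the left. Deleting the $y$-coordinate maps them back. Neither operation increases total variation distance. ∎

### 3.2 The operator norm inequality

**Theorem 2** (PKH, Lemma 4). *Under the assumptions of Section 2, for $j=1,2$ and every $h\in L^2(f)$,*

$$\|\bar Q_jh\|_{L^2(f)}\le\|\bar Qh\|_{L^2(f)}.$$

*In particular, $\|\bar Q_j\|\le\|\bar Q\|$ as operators on $L^2_0(f)$.*

*Proof.* A step of $\bar Q$ ignores $u$, so $(\bar Qh)(u,v,y)=k(v,y)$ for some function $k$. Take $(X,Y,\Gamma)$ as in (4). Then $k(V,\Gamma Y)$ is almost surely defined and is square integrable. A step of $\bar Q_j$ is the group move followed by a step of $\bar Q$, so

$$(\bar Q_jh)(X,Y)=E\big[k(V,\Gamma Y)\mid X,Y\big].$$

Jensen's inequality and (4) give

$$\|\bar Q_jh\|^2\le E\,k(V,\Gamma Y)^2=E\,k(V,Y)^2=\|\bar Qh\|^2.\qquad∎$$

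**Remark 2.** The proofs use only two facts about $d$: it does not depend on $u$, and $E\,d(x'\mid V,Y)=f_X(x')$. They therefore apply to any number of blocks. If $X=(U_1,\dots,U_r)$, take $U=U_1$ and $V=(U_2,\dots,U_r)$, and let $d$ be the density of the Gibbs sweep through $U_1,\dots,U_r$ given $Y$.

## 4 The unlifted chains

In their Remark 3, PKH conjecture that $\|Q_j\|\le\|Q\|$ on $L^2_0(f_X)$ in standard situations. We consider the two recipes separately.

### 4.1 The second recipe

**Proposition 1.** *Under the assumptions of Section 2, $q_2=q$.*

*Proof.* Fix $x=(u,v)$. Positivity of $C_2$ forces $f_X(x)>0$, and $f^2_{x,y}(g)$ is proportional to $f_{Y|X}(gy\mid x)\chi(g)$. Apply Lemma 1 on $\mathcal Y$ with $p=f_{Y|X}(\cdot\mid x)$. It shows that $\Gamma Y$ and $Y$ have the same law given $X=x$. Hence

$$q_2(x'\mid x)=E[d(x'\mid v,\Gamma Y)\mid X=x]=E[d(x'\mid v,Y)\mid X=x]=q(x'\mid x).\qquad∎$$

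Thus the conjecture holds with equality for $j=2$, because the extra step does not change the law of the chain on $\mathcal X$.

### 4.2 The first recipe

For $j=1$, the conjecture needs assumptions beyond those of Section 2.

**Example 1.** Fix $0<\rho<1$. Let $U,V,A,B$ take values in $\{-1,1\}$, put $Y=(A,B)$, and let

$$f(u,v,a,b)=\tfrac1{16}(1+\rho ua)(1+\rho vb).$$

Let $G$ be the two-element group that exchanges $a$ and $b$. Use counting measures throughout and take $\chi\equiv1$. All the assumptions of Section 2 hold.

The pairs $(U,A)$ and $(V,B)$ are independent. Within each pair, the conditional mean of either variable is $\rho$ times the other. So the orthonormal basis $u,v,uv$ of $L_0^2(f_X)$ consists of eigenfunctions of $Q$, with eigenvalues $\rho^2,\rho^2,\rho^4$. Hence $\|Q\|=\rho^2$.

Let $(A',B')$ be the result of the $f^1$ move, and note that $f_{V,Y}(v,a,b)=(1+\rho vb)/8$. If $a=b$, nothing changes. If $a\ne b$, then $B'=\pm1$ with probability $(1\pm\rho v)/2$. Therefore

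$$E[B'\mid u,v,a,b]=\frac{a+b}{2}+\rho v\,\frac{1-ab}{2}.$$

Given $(u,v)$, the means of $A$, $B$ and $AB$ are $\rho u$, $\rho v$ and $\rho^2uv$. The updated value of $V$ has conditional mean $\rho B'$. It follows that

$$Q_1v=\rho\,E[B'\mid u,v]=\rho^2v+\tfrac12\rho^2(1-\rho^2)\,u,$$

and so

$$\|Q_1\|\ \ge\ \rho^2\sqrt{1+\tfrac14(1-\rho^2)^2}\ >\ \|Q\|.$$

**Remark 3.** PKH derive their Lemma 4 from the bound $\|R_j\|\le1$, where $R_j$ is the operator of the move $(u,v,y)\mapsto(u,v,gy)$ on functions in $L^2_0(f)$. This bound can fail for $j=1$, because that move need not preserve $f$.

In Example 1, let $h=v+\rho b$ on the event $F=\{u=v,\ a\ne b\}$, and let $h=0$ elsewhere. Reversing all four signs preserves $f$ and negates $h$, so $h$ has mean zero. Since $f$ is constant on $F$, we have $\|h\|^2=(1+\rho^2)P(F)$. On the other hand, $R_1h=(1+\rho^2)\,v\,1_F$. Hence

$$\|R_1h\|^2=(1+\rho^2)\|h\|^2>\|h\|^2.$$

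The conclusion of their Lemma 4 is nevertheless correct. In the proof of Theorem 2, the move is applied only to functions of $(v,y)$, and on these it is a contraction by (4).
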